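# Privacy Almost for Free: High-Confidence Estimators Can Be Made Private in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang, Fienberg and Smola (2015) showed that posterior sampling and stochastic gradient Monte Carlo can be differentially private. They suggested that privacy adds no computational barrier to that of learning. We prove a general form of this suggestion for estimation.

Take any estimator of a $d$-dimensional parameter that has Euclidean error $r$ from $\tau$ records, except with probability $e^{-k}$. For every fixed $\gamma>0$, we convert it, as a black box and in polynomial time, into an $(\epsilon,\delta)$-private estimator with error $2r$ from
$$\tilde O\Big(\frac{\tau}{\epsilon}\big(d^{\gamma}+\sqrt{d/k}\big)\Big)$$
records. In the common case $k\approx d$, the overhead is $d^\gamma/\epsilon$, whereas subsample-and-aggregate pays $\sqrt d/\epsilon$. For $k\le d$, the bound is optimal up to $d^\gamma$ and logarithms. It applies to posterior sampling with unbounded log-likelihoods. The main tool is a privacy theorem for algorithms that compute arbitrary nonlinear functions of random minibatches.

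## 1 Introduction

Wang, Fienberg and Smola (2015), henceforth WFS, gave two ways to obtain privacy from an existing learning algorithm. One posterior sample is private if the log-likelihood is bounded. Stochastic gradient Langevin dynamics (SGLD) is private if the per-record gradients are bounded and the stepsize is small. Both arguments require a sum over records in which every term is bounded in advance.

Many estimators have no such structure, and two general methods exist for them. Subsample-and-aggregate is efficient, but it multiplies the sample size by about $\sqrt d/\epsilon$. Reductions from robust estimation can avoid this factor, but they take exponential time in general.

We show that one can keep polynomial time and remove almost all of the factor $\sqrt d$. All we need is a small failure probability, which often costs nothing. For example, an estimator with the usual error bound $\sqrt{(d+k)/\tau}$ at confidence $1-e^{-k}$ has the same rate at $k=d$ as at $k=1$. Our results are as follows.

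- **Minibatch algorithms.** Adaptively chosen nonlinear functions of a minibatch can be answered privately. We alter the sampling of only a few records, whose number is controlled by the total minibatch variance (Theorem 6).
- **Estimators.** Every estimator can be made private in polynomial time at the sample size above (Theorem 7). The dependence on confidence is nearly optimal (Proposition 8).
- **Posterior sampling.** Under prior-mass and identifiability conditions, an efficient sampler for a tempered posterior gives an efficient private estimator. No boundedness, convexity or smoothness is needed (Proposition 9).

Comparisons with earlier work are in Section 5.

## 2 Notations and Preliminary

A data set is $X=(x_1,\dots,x_N)$, with records from an arbitrary domain. For $S\subseteq[N]$, $X_S$ lists the records indexed by $S$. We write $S+i$ and $S-i$ for adding and removing an index. Under $\mathrm{Ber}_\rho$, each index belongs to $S$ independently with probability $\rho$. Running times count real arithmetic operations, random draws and calls to the given functions.

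### 2.1 Differential privacy

An algorithm $\mathcal M$ is $(\epsilon,\delta)$-differentially private (DP) if
$$\mathbb P(\mathcal M(X)\in E)\le e^\epsilon\,\mathbb P(\mathcal M(X')\in E)+\delta$$
for every event $E$ and all $X,X'$ differing in one record. For an interactive algorithm, this must hold for the transcript with every analyst. Throughout, $\epsilon\le1$ and $\delta<1$.

**Lemma 1 (Standard facts).**

1. DP is preserved by postprocessing, and its parameters add under composition.
2. If $\mathcal M$ is $(1,\delta)$-DP on $n$ records, then running it on $n$ records sampled without replacement from $N\ge2n/\epsilon$ is $(\epsilon,\delta)$-DP (Balle, Barthe and Gaboardi, 2018).
3. An algorithm within total variation $\delta'$ of an $(\epsilon,\delta)$-DP algorithm on every input is $(\epsilon,\delta+(1+e^\epsilon)\delta')$-DP (the argument is in WFS).
4. There is an efficient $(1/2,\delta)$-DP algorithm that takes $m=\Theta(\log(2/\delta))$ elements of any set and, if at least $3m/4$ are equal, returns that element with probability at least $1-\delta$ (Korolova et al., 2009; Bun, Nissim and Stemmer, 2016).

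## 3 Minibatch algorithms and $(\epsilon,\delta)$-differential privacy

A *minibatch query* is any function $g$ from lists of records to the Euclidean unit ball of $\mathbb R^d$. We abbreviate $g(X_S)$ to $g(S)$ and identify a randomized query with its expectation. Its variance is $\mathrm{Var}(g)=\mathbb E\|g(S)-\mathbb Eg(S)\|_2^2\le1$.

We want to release $\mathbb Eg(S)$ plus standard Gaussian noise. Most records have little influence on this mean, so it is natural to drop those whose accumulated influence is large.

That rule can itself leak. If $g(S)=\mathbf 1\{1,2\in S\}$, record 1 is influential exactly when record 2 is present. Dropping record 1 then depends heavily on record 2, and further drops can amplify the difference.

In this situation we will forbid only the *pair* from appearing together. We need a sampling law under which that decision has no effect on record 1 alone.

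### 3.1 Minibatches that avoid forbidden sets

Let $\mathcal F$ be a family of nonempty *forbidden* subsets of $[N]$. Call $W$ *free* if it contains none of them. The following is the hypergraph version of Shearer's (1985) distribution.

**Lemma 2.** Suppose the forbidden sets have size at most $K$, each index lies in at most $\Delta$ of them, and $p\le1/(16K\Delta^2)$, where $K,\Delta\ge1$. There is a unique law $\mu_{\mathcal F,p}$ on subsets of $[N]$ with
$$\mathbb P(W\subseteq S)=p^{|W|}\,\mathbf 1\{W\text{ is free}\}\qquad\text{for all }W.\tag{1}$$
If $R$ is the union of the forbidden sets, then $\mu_{\mathcal F,p}\le(1-p)^{-|R|}\,\mathrm{Ber}_p$.

*Proof.* For a hypergraph $H$, let $Z(H)=\sum_W(-p)^{|W|}$, summed over vertex sets containing no edge. Thus $Z(H)=0$ if $H$ has an empty edge. We use three operations:

- $H-v$ deletes $v$ and all edges through it.
- $H/v$ deletes $v$ from the vertex set and from each edge. For a set $e$, $H/e$ does this for every $v\in e$.
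- $H+e$ adds the edge $e$.

Splitting the sum gives
$$Z(H)=Z(H-v)-pZ(H/v),\qquad Z(H+e)=Z(H)-(-p)^{|e|}Z(H/e).\tag{2}$$

We claim that if $H$ has degree at most $\Delta$ and no empty edge, then
$$0<Z(H)\le1,\qquad \varphi(H,v):=\frac{Z(H/v)}{Z(H-v)}\in[0,3/2].$$
Induct on the number of vertices, starting from $Z=1$ when there are none. For smaller hypergraphs, the claim gives $Z(H/v)/Z(H)=\varphi/(1-p\varphi)\in[0,2]$, and hence $0\le Z(H/e)/Z(H)\le2^{|e|}$. By (2), adding a nonempty edge to such a hypergraph multiplies $Z$ by a factor in $[1-2p,1+2p]$.

If $\{v\}$ is an edge, then $\varphi(H,v)=0$. Otherwise $H/v$ arises from $H-v$ by adding at most $\Delta$ nonempty edges, with all degrees remaining at most $\Delta$. So $0\le\varphi\le(1+2p)^\Delta\le3/2$. Finally, $Z(H)=(1-p\varphi)Z(H-v)\in(0,1]$, proving the claim.

Now take $H=([N],\mathcal F)$. By inclusion–exclusion, the unique solution of (1) is
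$$\mu(S)=p^{|S|}Z(H/S).$$
It is nonnegative by the claim, and taking $W=\emptyset$ shows that its mass is one. Each index outside $R\cup S$ is isolated in $H/S$ and contributes a factor $1-p$. The remaining factor is at most one, which gives the comparison with $\mathrm{Ber}_p$. ∎

Since (1) determines the law, three properties follow.

- **(P1)** The law of $S-i$ depends only on the forbidden sets that do not contain $i$.
- **(P2)** Keeping each element of $U\sim\mu_{\mathcal F,2\rho}$ independently with probability $1/2$ gives $S\sim\mu_{\mathcal F,\rho}$.
- **(P3)** Indices outside $R$ are sampled as under $\mathrm{Ber}_p$, independently of the rest.

For $S\sim\mu_{\mathcal F,\rho}$, define the *interaction* of a set $W$ by
$$a^W=\mathbb E\big[\mathbf 1\{W\subseteq S\}\,\partial_Wg(S)\big],\qquad \partial_Wg(S)=\sum_{B\subseteq W}(-1)^{|B|}g(S\setminus B).$$
Then $a^\emptyset=\mathbb Eg(S)$, and $a^W=0$ unless $W$ is free.

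For the analysis, we also allow a record to be *erased*. Its index remains, but the record is omitted from every $X_S$. Erasing record $i$ replaces $g(S)$ by $g(S-i)$.

**Lemma 3.** Suppose Lemma 2 applies with $p=2\rho$.

1. For every $j\ge1$, $\ \sum_{|W|=j}\|a^W\|_2^2\le(2\rho)^j\,\mathrm{Var}(g)$.
2. Let $a'^W$ be the interactions with record $i$ erased, under a family that also satisfies Lemma 2 and agrees with $\mathcal F$ on sets not containing $i$. Then $a'^W=a^W-a^{W+i}$ whenever $i\notin W$.

*Proof.* Generate $S$ from $U$ as in (P2). Put $\sigma_v=1$ for kept elements and $\sigma_v=-1$ for discarded ones. For $W\subseteq U$, define the Fourier coefficient
$$\hat g_U(W)=\mathbb E\Big[g(S)\prod_{v\in W}\sigma_v\ \Big|\ U\Big].$$
Averaging over the signs in $W$ shows that $a^W=\mathbb E[\mathbf 1\{W\subseteq U\}\hat g_U(W)]$. By Cauchy–Schwarz and (1),
$$\|a^W\|_2^2\le(2\rho)^{|W|}\,\mathbb E\big[\mathbf 1\{W\subseteq U\}\|\hat g_U(W)\|_2^2\big].$$
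Sum over $|W|=j$ and apply Parseval's identity given $U$. The sum is at most $(2\rho)^j\,\mathbb E\,\mathrm{Var}(g\mid U)$, which proves part 1.

For part 2, (P1) lets us compute $a'^W=\mathbb E[\mathbf 1\{W\subseteq S\}\partial_Wg(S-i)]$ under $\mathcal F$. Now use
$$\partial_Wg(S)-\partial_Wg(S-i)=\mathbf 1\{i\in S\}\,\partial_{W+i}g(S).\qquad∎$$

### 3.2 Preserving differential privacy

Fix $\gamma\in(0,1)$ and a number of rounds $T\ge2$. Set
$$K=\lceil2/\gamma\rceil,\qquad u=\frac{\epsilon^2}{64\log(16/\delta)},\qquad \ell=\lfloor\log_2T\rfloor+1,\qquad M=2T(N+1)^K,$$
$$\xi=1+\sqrt{2\log(32M/\delta)},\qquad \eta=\frac{u}{500\cdot2^K\ell^3\xi^2}.$$
A set of size $j$ receives a budget $b_j$, where $b_1=1$ and $b_{j+1}=\eta b_j^2$. Put $\lambda=1/b_{K+1}$ and $\Delta=2^{K+1}\lambda$. We assume that the sampling rate satisfies
$$1/N\le\rho\le\min\{T^{-\gamma},\lambda^{-6}\}.\tag{3}$$

For fixed $\gamma$, $\lambda$ is polynomial in $\epsilon^{-1}\log(NT/\delta)$. The numerical comparisons below follow from (3) and $\lambda\ge500\cdot2^K/u$. In particular, $2\rho\le1/(16K\Delta^2)$.

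Interactions will be estimated to accuracy $\zeta$, where $\zeta^2=\rho^2/(18T(3\lambda N)^K)$. This choice ensures
$$18\,\zeta^2T\sum_{|W|\le K}(2\lambda)^{|W|}\le\rho^2.\tag{4}$$

> **Algorithm 1: Private minibatch queries.** Start with $\mathcal F=\emptyset$. For $t=1,\dots,T$:
>
> 1. Receive $g_t$ and let $\mu_t=\mu_{\mathcal F,\rho}$. For each $|W|\le K$, compute a Monte Carlo estimate $\hat a_t^W$ of $a_t^W$ to accuracy $\zeta$. Use the exact value $0$ if $W$ is not free or contains an erased record.
> 2. Release $y_t=\hat a_t^\emptyset+G_t$, where $G_t\sim\mathcal N(0,I_d)$.
> 3. Charge each set $A$ with $1\le|A|\le K$ the amount
> $$e_A(t)=\frac1u\sum_{W\supseteq A,\ |W|\le K}\lambda^{|W|-1}\|\hat a_t^W\|_2^2.$$
> 4. For each such $A$ and each dyadic interval $J$ ending at $t$, store the counter
> $$\sum_{s\in J}e_A(s)+\frac{b_{|A|}}{4\ell\xi}\,\omega_{A,J}.$$
> The $\omega_{A,J}$ are independent standard normals conditioned on $|\omega_{A,J}|\le\xi$.
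> 5. Forbid $A$ permanently if its counters for the binary decomposition of $[1,t]$ sum to at least $b_{|A|}/2$. Halt if some index lies in more than $\Delta$ forbidden sets.

Appendix A implements Step 1 so that all estimates are accurate with probability at least $1-\delta/8$. We first analyze the *corrected* algorithm, in which any inaccurate estimate is replaced by its true value. Write
$$E_A(t)=\sum_{s\le t}e_A(s),\qquad V=\sum_{t\le T}\mathrm{Var}_{\mu_t}(g_t)\le T.$$

**Lemma 4.** The corrected algorithm never halts early, and always satisfies $E_A(t)\le b_{|A|}$. The union $R$ of its forbidden sets satisfies $|R|\le21\rho(V+1)/u$.

*Proof.* Induct on $t$, so that $\mu_t$ exists. By Lemma 3 and (4), one round charges any set at most
$$\frac1u\Big(2\sum_{j\ge1}\lambda^{j-1}(2\rho)^j+\rho^2\Big)\le\frac{6\rho}{u}\le\frac1{4\lambda}\le\frac{b_{|A|}}4.$$
The sum in Step 5 is within $b_{|A|}/4$ of $E_A(t)$. A set not yet forbidden therefore starts a round below $3b_{|A|}/4$ and ends it at most at $b_{|A|}$. A forbidden set is never charged again.

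Every forbidden set has $E_A\ge b_{|A|}/4\ge1/(4\lambda)$. Also,
$$\sum_{A\ni i}E_A\le2^{K-1}E_{\{i\}}\le2^{K-1},\tag{5}$$
because each $W\ni i$ has at most $2^{K-1}$ subsets containing $i$. So $i$ lies in at most $\Delta$ forbidden sets, which completes the induction.

Using Lemma 3 and (4) again,
$$\sum_iE_{\{i\}}\le\frac{5\rho V+\rho^2}{u},\qquad \sum_{|A|\ge2}E_A\le\frac{64\lambda\rho^2V+\rho^2}{u}.$$
Consequently,
$$|R|\le4\sum_iE_{\{i\}}+4K\lambda\sum_{|A|\ge2}E_A\le21\rho(V+1)/u.\qquad∎$$

Let $X'$ be $X$ with record $i$ erased. Fix the analyst's coins, the Monte Carlo seeds, and the noises $\omega_{A,J}$ for sets $A$ containing $i$.

Define the *view* as the sequence of all answers and all counters of sets not containing $i$. Given the past, each entry is a deterministic center plus scaled noise. Its *shift* is the difference between the centers under $X$ and $X'$, divided by the noise scale.

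**Lemma 5.** Suppose the view before round $t$ is possible under both $X$ and $X'$. Then the squared norms of all shifts through round $t$ sum to at most $4u$.

*Proof.* The two runs have the same queries and the same forbidden sets not containing $i$. Lemma 4 applies to both through round $t$. All sums over time below stop at $t$, and unprimed quantities refer to $X$.

For $i\notin W$, put $z_s^W=\hat a_s^W-\hat a_s'^W$. By Lemma 3, $z_s^W$ is within $3\zeta$ of $\hat a_s^{W+i}$ if $|W|<K$, and within $2\zeta$ of $a_s^{W+i}$ if $|W|=K$. In particular, the answers contribute
$$\sum_s\|z_s^\emptyset\|_2^2\le2uE_{\{i\}}+18\zeta^2T\le3u.$$

Now fix a set $A\not\ni i$ of size $j$, and define $E_{A+i}=0$ if $j=K$. Then
$$\frac1u\sum_{\substack{W\supseteq A,\ i\notin W\\|W|\le K}}\lambda^{|W|}\sum_s\|z_s^W\|_2^2\ \le\ F_A:=2E_{A+i}+\kappa_A,\tag{6}$$
where
$$u\kappa_A=2\lambda^K\sum_{\substack{W\supseteq A+i\\|W|=K+1}}\sum_s\|a_s^W\|_2^2+18\zeta^2T\sum_{\substack{W\supseteq A\\|W|\le K}}\lambda^{|W|}.$$

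Condition (3) gives $(4\lambda\rho)^K\le\rho^{K/2}\le1/T$. Hence Lemma 3 and (4) imply
$$\sum_A\kappa_A\le\frac{4\rho(4\lambda\rho)^KT+\rho^2}{u}\le\frac{5\rho}{u}\le\frac1\lambda.$$
Together with Lemma 4 and (5), this yields
$$F_A\le3b_{j+1},\qquad\sum_AF_A\le2^{K+1}.$$

Let $Q_A=\sum_s|e_A(s)-e_A'(s)|$. The terms with $i\in W$ contribute at most $E_{A+i}$. For the other terms, use
$$\big|\|a\|_2^2-\|a-z\|_2^2\big|\le2\|a\|_2\|z\|_2+\|z\|_2^2.$$
Cauchy–Schwarz and (6) then give
$$Q_A\le E_{A+i}+2\sqrt{E_AF_A/\lambda}+F_A/\lambda\le F_A+2\sqrt{b_{j+1}F_A}.$$
Thus $Q_A^2\le14b_{j+1}F_A=14\eta b_j^2F_A$.

At each of the $\ell$ dyadic scales, the intervals are disjoint, so the squared differences of the counter centers for $A$ sum to at most $Q_A^2$. All counters therefore contribute at most
$$\ell(4\ell\xi)^2\sum_A\frac{Q_A^2}{b_{|A|}^2}\le448\cdot2^K\ell^3\xi^2\eta\le u.\qquad∎$$

**Theorem 6 (Private nonlinear minibatch queries).** Under (3), Algorithm 1 is $(\epsilon,\delta)$-DP for arbitrary adaptive queries. It runs in time $(NT)^{O(1/\gamma)}\mathrm{poly}(d,\log(2/\delta))$. With probability at least $1-\delta$, there is a set $R$ with
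$$|R|=O\Big(\frac{\rho(V+1)\log(2/\delta)}{\epsilon^2}\Big)$$
such that, for every $t$:

1. $\|y_t-G_t-\mathbb E_{\mu_t}g_t(S)\|_2\le\rho/\sqrt T$;
2. $\mu_t$ samples the records outside $R$ independently at rate $\rho$, and $\mu_t\le e^{2\rho|R|}\,\mathrm{Ber}_\rho$.

*Proof.* The accuracy statements follow from Lemmas 2 and 4 and (P3). The running time is established in Appendix A.

For privacy, put $\epsilon_0=\epsilon/2$ and $\delta_0=\delta/8$. Let $\mathbb P,\mathbb P'$ be the laws of the corrected algorithm's view under $X,X'$, in either order.

While the view remains possible under both laws, Lemma 5 bounds each shift by one. Under $\mathbb P$, the view can therefore leave the support of $\mathbb P'$ only if some counter has $|\omega|>\xi-1$. There are at most $M$ counters, so this has probability at most $\delta_0/2$.

On the common support, the log-likelihood ratio is
$$\Lambda=\sum_m\big(\langle v_m,\omega_m\rangle+\|v_m\|_2^2/2\big),$$
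where $v_m$ is the shift and $\omega_m$ is the unscaled noise of entry $m$. Set later shifts to zero if the view leaves the common support. The shifts are predictable, and $\sum_m\|v_m\|_2^2\le4u$.

Both Gaussian and symmetrically truncated Gaussian noises satisfy $\mathbb Ee^{\langle v,\omega\rangle}\le e^{\|v\|_2^2/2}$. The exponential supermartingale bound gives $\mathbb Ee^{h\Lambda}\le e^{4uh^2}$ for $h\ge1$. Taking $h=2\log(2/\delta_0)/\epsilon_0$, we obtain
$$\mathbb P(\Lambda>\epsilon_0)\le e^{4uh^2-h\epsilon_0}=\delta_0/2.$$
Hence $\mathbb P(E)\le e^{\epsilon_0}\mathbb P'(E)+\delta_0$ for every event $E$. Averaging over the fixed randomness preserves this inequality.

Two neighboring data sets become identical after one erasure, so the corrected algorithm is $(\epsilon,3\delta_0)$-DP. The actual algorithm is within total variation $\delta_0$ of it. By Lemma 1, it is $(\epsilon,7\delta_0)$-DP. ∎

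### 3.3 Langevin dynamics with a nonlinear drift

Consider a Langevin update with stepsize $h$ and minibatch drift $f(\theta;X_S)$, where $h\|f\|_2^2\le1$. Ask the query $g_t=\sqrt h\,f(\theta_t;\cdot)$ and set $\theta_{t+1}=\theta_t+\sqrt h\,y_t$. The noise in the iterates is the sampler's own Gaussian noise, and the whole trajectory is private.

The drift may be, for example, a gradient preconditioned by the Fisher information of the same minibatch. Amplification by subsampling followed by composition permits about $\epsilon^2/\rho^2$ general unit-norm queries. Within condition (3), Theorem 6 permits about $\alpha N\epsilon^2/\rho$ while altering the sampling of at most $\alpha N$ records. The gain is $\alpha$ times the minibatch size.

## 4 Estimation, posterior sampling and differential privacy

### 4.1 From high confidence to privacy

Let $\|\cdot\|$ be an efficiently computable norm on $\mathbb R^d$, scaled so that $\|\cdot\|\ge\|\cdot\|_2$. Fix
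$$D\ge\max\{2,(\mathbb E\|G\|)^2\},\qquad G\sim\mathcal N(0,I_d).$$
For the Euclidean norm we can take $D=\max\{2,d\}$. In general $d\le2D$, and Jensen's inequality gives $\|v\|\le2\sqrt D\,\|v\|_2$.

Let $\mathcal A$ be an estimator on $\tau$ records. Call an input *good* if $\mathcal A$ returns a point within distance $r$ of $\theta$ with probability at least $39/40$ over its coins. We say that $\mathcal A$ is *$(r,k)$-accurate at $(P,\theta)$* if $\tau$ independent records from $P$ are good except with probability $e^{-k}$.

For deterministic estimators, this is the usual confidence guarantee. A randomized estimator with overall failure probability $e^{-k}$ is $(r,k-4)$-accurate by Markov's inequality.

**Theorem 7 (Main theorem).** For every $\gamma\in(0,1)$ there is a constant $C$ with the following property. Given $r>0$, $16\le k\le\tau$, and black-box access to $\mathcal A$, put $L=\log(\tau D/\delta)$. There is an $(\epsilon,\delta)$-DP estimator $\hat\theta$ that uses
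$$N=O\Big(L^C\,\frac{\tau}{\epsilon}\big(D^\gamma+\sqrt{D/k}\big)\Big)$$
records and $N^{O(1/\gamma)}$ operations and calls to $\mathcal A$. Whenever $\mathcal A$ is $(r,k)$-accurate at $(P,\theta)$ and the records are drawn independently from $P$,
$$\mathbb P\big(\|\hat\theta-\theta\|>2r\big)\le\delta+2e^{-k/2}.$$
Privacy holds for every $\mathcal A$ and every data set.

*Proof.* By Lemma 1, it suffices to construct a $(1,\delta)$-DP estimator on
$$n=\big\lceil L^C\tau(D^\gamma+\sqrt{D/k})\big\rceil$$
records. Put $\delta'=\delta/6$.

*Step 1: a coarse estimate.* Run $\mathcal A$ on $O(L)$ disjoint batches. Map its outputs to the cells of a randomly shifted grid of side $2rd/\delta'$. The cube $\theta+[-r,r]^d$ lies in one cell except with probability $\delta'$.

Each output lies in that cube independently with probability at least $0.97$. So at least three quarters do, except with probability $\delta'$. Select the cell using Lemma 1(4), and let $c$ be its center, or $0$ if no cell is returned. This step is $(1/2,\delta')$-DP. Except with probability $3\delta'$,
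$$\|c-\theta\|\le B_0:=4rd^{3/2}\sqrt D/\delta'.$$

*Step 2: refinement.* Run one instance of Algorithm 1 with privacy parameters $(1/2,\delta')$ and rate $\rho=8\tau/n$. Divide its rounds into phases of length $T_0=\Theta(DL)$, with a sufficiently large constant.

A phase starts with a center $c$ and a radius $B\ge2r$, initially $B_0$. Throughout the phase, ask
$$g(S)=\mathrm{clip}\Big(\frac{\mathcal A(S)-c}{B+r}\Big),\qquad \mathrm{clip}(v)=\frac{v}{\max\{1,\|v\|\}}.$$
Here $\mathcal A(S)$ uses the first $\tau$ records of $X_S$, and $g(S)=0$ if there are fewer. If $\bar y$ is the average answer in the phase, update
$$c\leftarrow c+(B+r)\bar y,\qquad B\leftarrow\max\{2r,\ r+B/4\}.$$
After $O(L)$ phases we have $B=2r$, and we output $c$. The total number of rounds is $T=O(DL^2)$.

For large enough $C$, condition (3) holds, so the estimator is $(1,2\delta')$-DP. The running time follows from Theorem 6 and $n\ge\sqrt D$. For large enough $C$, Theorem 6 also gives, except with probability $\delta'$,
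$$2\rho|R|=O(\rho^2TL)\le k/4.\tag{7}$$

*Step 3: the altered minibatches are still good.* Call $S$ bad if $|S|<\tau$ or its first $\tau$ records are not good. Under $\mathrm{Ber}_\rho$, the first event has probability at most $e^{-3\tau}\le e^{-k}$. Therefore
$$\mathbb E_X\,\mathrm{Ber}_\rho(\text{bad})\le2e^{-k}.$$
By Markov's inequality, $\mathrm{Ber}_\rho(\text{bad})\le e^{-k/2}$ except with probability $2e^{-k/2}$ over $X$.

The domination in Theorem 6 is pointwise, so it applies even though $\mu_t$ depends on the data. With (7), it gives
$$\mu_t(\text{bad})\le e^{k/4}e^{-k/2}\le e^{-4}\qquad\text{for every }t.$$
Thus, under every $\mu_t$, $\mathcal A$ is within $r$ of $\theta$ except with probability $e^{-4}+1/40\le0.044$.

*Step 4: each phase contracts the error.* Suppose $\|c-\theta\|\le B$ at the start of a phase. An output within $r$ of $\theta$ is not clipped. In every other case, $c+(B+r)g(S)$ is within $2B+r\le2.5B$ of $\theta$. By convexity,
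$$\big\|c+(B+r)\mathbb E_{\mu_t}g-\theta\big\|\le r+0.11B.$$

The average Gaussian noise in a phase has the law of $G/\sqrt{T_0}$. The norm is $2\sqrt D$-Lipschitz, so Gaussian concentration bounds this noise by $1/12$ in all phases, except with probability $\delta'$. The Monte Carlo error has norm at most $2\sqrt D\rho/\sqrt T\le1/100$.

Since $B+r\le1.5B$, these two errors add at most $0.14B$. The new center is therefore within $r+B/4$ of $\theta$. Induction over the phases and a union bound finish the proof. ∎

We note three consequences.

1. If a Euclidean estimator has confidence $1-e^{-\Omega(d)}$ on $\tau\ge d$ records, its private version needs only $\tilde O(\tau d^\gamma/\epsilon)$ records. The estimator may involve nonconvex optimization, spectral steps or MCMC.
2. At constant $k$, the theorem recovers the subsample-and-aggregate rate up to logarithms.
3. After rescaling, the $\ell_\infty$ norm has $D=O(d\log d)$, and the spectral norm on $p\times p$ matrices has $D=O(p^2)$. In both cases $D$ is essentially the number of parameters.

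### 4.2 Near-optimality

**Proposition 8.** There are absolute constants $c,C_1>0$ with the following property. Suppose $k$ divides $d$, $\tau\ge C_1k$, and $\delta\le\epsilon\sqrt{k/d}$. There is a family $\{P_\theta\}$ with an $(r,k)$-accurate estimator on $\tau$ records in the Euclidean norm, such that every $(\epsilon,\delta)$-DP estimator attaining error $2r$ with probability $0.99$ for all $\theta$ needs
$$N\ge c\,\frac{\tau}{\epsilon}\sqrt{d/k}.$$

*Proof.* Split $\theta\in[-1,1]^d$ into $k$ blocks of length $m=d/k$, and put $r=\sqrt d/10$. With probability $q=C_1k/\tau$, a record is $(b,x)$, where $b$ is a uniform block and $x\in\{\pm1\}^m$ has independent coordinates with mean $\theta_b$. Otherwise it is a dummy symbol.

*The non-private estimator.* Estimate each block by its sample mean, or by zero if it has no records. Call a block *poor* if its squared error exceeds $m/200$. Its squared error is always at most $4m$, so the total error is at most $r$ unless more than $k/800$ blocks are poor.

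Given the counts $n_b$, blocks are poor independently, with probabilities at most $400/(n_b+1)$. Multinomial counts are negatively associated, and $\mathbb E(n_b+1)^{-1}\le1/C_1$. Any $j$ specified blocks are therefore all poor with probability at most $(400/C_1)^j$. For large $C_1$, the failure probability is at most
$$2^k(400/C_1)^{k/800}\le e^{-k}.$$

*The lower bound.* We use the fingerprinting argument (Dwork et al., 2015; Bun, Steinke and Ullman, 2017). Draw $\theta$ uniformly and project the private estimator onto $[-1,1]^d$. Then $\mathbb E\|\hat\theta-\theta\|_2^2\le0.08d$.

Put $Y_i=\langle\hat\theta_b-\theta_b,\ x-\theta_b\rangle$ if record $i$ is $(b,x)$, and $Y_i=0$ for a dummy. For one coordinate with true value $t$, let $f$ be its estimate and $\psi(t)=\mathbb E[f\mid t]$. Differentiating the likelihood and integrating by parts shows that this coordinate contributes
$$\mathbb E[(1-t^2)\psi'(t)]=2\mathbb E[tf]\ge\tfrac13-\mathbb E(f-t)^2$$
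to $\sum_i\mathbb EY_i$. Hence $\sum_i\mathbb EY_i\ge d/4$.

Condition on record $i$ being informative. Replace its $x$ by an independent copy in the estimator's input only, and call the resulting statistic $Y_i'$. It has mean zero and second moment at most $4m$. Both statistics are bounded in absolute value by $4m$. Applying DP to their positive and negative parts, and then removing the conditioning, gives
$$\mathbb EY_i\le q\big((e^\epsilon-e^{-\epsilon})\sqrt m+8m\delta\big)\le11q\epsilon\sqrt m.$$
Thus $11Nq\epsilon\sqrt m\ge d/4$, which proves the claim. ∎

### 4.3 Posterior sampling without boundedness

WFS raise the likelihood to the power $\epsilon/(4B)$, where $B$ bounds the log-likelihood. This bound can grow with dimension or be infinite. Theorem 7 lets us use the fixed power $1/2$.

**Proposition 9.** Let the records have density $p_0=p_{\theta_0}$, let $\pi$ be a prior on $\mathbb R^d$, and let $16\le k\le\tau$. Assume:

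1. $\pi\{\theta:\log\int p_0^2/p_\theta\le k/\tau\}\ge e^{-k}$;
2. $\|\theta-\theta_0\|_2\le r$ whenever $1-\int\sqrt{p_\theta p_0}\le6k/\tau$.

Suppose that, on every input, $\mathcal A$ samples within total variation $1/80$ from the law proportional to $\pi(d\theta)\prod_{i\le\tau}p_\theta(x_i)^{1/2}$. Then $\mathcal A$ is $(r,k)$-accurate.

In particular, if $k\ge d$ and $\mathcal A$ runs in polynomial time, Theorem 7 gives a polynomial-time private estimator with error $2r$ from $\tilde O(\tau d^\gamma/\epsilon)$ records.

*Proof.* We follow the usual analysis of fractional posteriors (Zhang, 2006; Bhattacharya, Pati and Yang, 2019). Let
$$\Lambda_\theta=\prod_{i\le\tau}\frac{p_\theta(x_i)}{p_0(x_i)},\qquad I=\int\Lambda_\theta^{1/2}\,d\pi,$$
and let $I_{\rm far}$ be the part of $I$ with $\|\theta-\theta_0\|_2>r$.

Restricting $I$ to the set in assumption 1 and applying Jensen's inequality gives $\mathbb EI^{-2}\le e^{2k}e^k$. Assumption 2 gives $\mathbb EI_{\rm far}\le e^{-6k}$. By Markov's inequality,
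$$I\ge e^{-5k/2}\quad\text{and}\quad I_{\rm far}\le e^{-4k},$$
except with probability $2e^{-2k}\le e^{-k}$. On this event, $\mathcal A$ errs with probability at most $e^{-3k/2}+1/80\le1/40$. ∎

In regular $d$-dimensional models, one takes $k\asymp d\log\tau$ and obtains $r\asymp\sqrt{d\log\tau/\tau}$. In regression, the covariate distribution cancels from the posterior and need not be known.

### 4.4 Discussions and caveats

**Constants.** The exponent $C$ is $2^{O(1/\gamma)}$, and the running time has degree $O(1/\gamma)$. The construction is not practical as it stands.

**What is preserved.** Theorem 7 preserves a known error radius in a known norm, up to a factor of two. It does not preserve the estimator's distribution. Similarly, the drift in Section 3.3 is averaged under $\mu_t$, and we do not claim convergence to the full-data posterior.

**The cost in $\epsilon$.** Proposition 8 shows that the factor $1/\epsilon$ is necessary in general. Particular light-tailed models admit better dependence.

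## 5 Related work

**General conversions.** Subsample-and-aggregate is due to Nissim, Raskhodnikova and Smith (2007), with a statistical analysis by Smith (2011). Efficient multivariate aggregators (Tsfadia et al., 2022; Ashtiani and Liaw, 2022) use about $\sqrt d/\epsilon$ batches to preserve Euclidean error. To our knowledge, this was the best polynomial-time black-box guarantee, even for estimators with exponential confidence. Linder, Raskhodnikova, Smith and Steinke (2025) study black-box privacy for real-valued functions.

Asi, Ullman and Zakynthinou (2023) and Hopkins, Kamath, Majid and Narayanan (2023) convert robust estimators into private ones, often optimally and under pure DP. Their general reductions are inefficient, and the efficient versions in the latter paper use sum-of-squares structure. The connection between confidence and robustness is also familiar (see Hopkins, Li and Zhang, 2020). Our contribution is a polynomial-time reduction for arbitrary estimators, with a nearly tight dependence on confidence.

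Afzali et al. (2026, arXiv:2610.28878) show that every learnable distribution class is privately learnable, with a larger increase in sample size. Georgiev and Hopkins (2022) and Chen, Ding, Majid and McKelvie (2026, arXiv:2603.18254) give evidence of computational gaps for finer private guarantees. Theorem 7 does not provide those guarantees, so the suggestion of WFS should be read with its overhead in mind.

**Minibatches and individual budgets.** Blanc (2023) shows that subsampling queries with short outputs reveal little information on average, which yields generalization but not DP. Individual budgets appear in Ebadi, Sands and Schneider (2015), Kaplan, Mansour and Stemmer (2021), and Feldman and Zrnic (2021). There, a record's charge is determined by that record and the public history. Our charges depend on other records, which is why we also give budgets to sets. Chaudhuri, Loh, Pandey and Sarkar (2024) downweight influential records to estimate a scalar U-statistic privately.

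**Borrowed tools.** Shearer's distribution is developed by Scott and Sokal (2005), and hypergraph nonvanishing bounds appear in Galvin et al. (2024). Dyadic counters are due to Dwork, Naor, Pitassi and Rothblum (2010) and Chan, Shi and Song (2011). The privacy supermartingale follows Feldman and Zrnic (2021). Coarse localization follows Karwa and Vadhan (2018), and repeated clipping follows Biswas, Dong, Kamath and Ullman (2020).

## 6 Conclusion and future work

An efficient $d$-dimensional Euclidean estimator with failure probability $e^{-d}$ on $\tau\ge d$ records has an efficient private version with nearly the same sample size at constant $\epsilon$. The proof uses only evaluations on minibatches, so it covers Bayesian and non-Bayesian procedures alike.

It remains open whether $d^\gamma$ can be replaced by a polylogarithmic factor in polynomial time. It would also be useful to obtain pure DP, and to handle norms that depend on the unknown distribution.

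## Appendix A: Implementing Step 1 of Algorithm 1

**Sampling.** Process the indices in order. Let $H_v$ have vertex set $[v]$ and the forbidden sets contained in $[v]$ as edges. By (P1) and the formula for $\mu$ in Lemma 2,
$$\mathbb P\big(v\in S\mid S\cap[v-1]=B\big)=\rho\,\varphi(H_v/B,v).$$
It therefore suffices to approximate $\varphi$. We truncate its recursion, following the correlation-decay method of Weitz (2006) and Harvey, Srivastava and Vondrák (2018).

Let $q=\varphi/(1-\rho\varphi)\in[0,2]$. By (2), $\varphi$ is zero or a product of at most $\Delta$ factors of the form
$$1-(-\rho)^j q_1\cdots q_j,\qquad 1\le j<K.$$
Each $q_i$ is a ratio of the same kind for a smaller hypergraph. An empty edge is detected directly and makes the corresponding product of ratios zero.

Suppose the $q_i$ are approximated by numbers in $[0,2]$ with error at most $z$. Each factor then has error at most $j\rho^j2^{j-1}z\le\rho z$. So $\varphi$ has error at most $3\Delta\rho z/2$. The resulting $q$ lies in $[0,2]$ and has error at most
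$$3\Delta\rho z\le z/(K\Delta).$$

The recursion branches at most $K\Delta$ ways. Truncating it with the value $1$ therefore achieves accuracy $z$ using $O(K\Delta/z)$ calls. With $z=\zeta/(2^{K+2}N)$, the sampled law is within total variation $\zeta/2^{K+2}$ of $\mu_t$.

**Averaging.** Each $a_t^W$ is the mean of a vector of norm at most $2^K$, computable with at most $2^K$ calls to $g_t$. The approximate sampler introduces bias at most $\zeta/2$.

By the bounded-differences inequality, averaging $O(4^K\zeta^{-2}\log(M/\delta))$ independent copies adds error at most $\zeta/2$, except with probability $\delta/(8M)$. There are at most $M$ estimates, so all are accurate with probability at least $1-\delta/8$.

Finally, (3) gives $\lambda\le N$ and $1/\rho\le N$. Thus $\Delta$, $M$ and $1/\zeta$ are all $(NT)^{O(K)}$, which proves the running time in Theorem 6. ∎
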